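# Distribution-Free Performative Prediction Under Inequality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, a deployed decision changes the data on which it is judged. For location families, the standard model of this effect, existing $\sqrt T$ regret bounds need a Lipschitz loss and moment conditions on the data. They exclude classification error, fairness rates and chance constraints. We show that finite VC dimension can replace all of these conditions. For an arbitrary unknown base distribution, an arbitrary unknown shift matrix, and bounded losses and decision-dependent constraints that may be discontinuous and nonconvex, we obtain regret and constraint violation $O(\sqrt{DVT}\log^2T)$. Here $V$ is a VC dimension and $D$ is a dual VC dimension of the loss and constraints. Every deployment is charged, and violations cannot cancel. The bound is optimal up to logarithmic factors. It follows that an affinely closed family of losses is learnable under unknown location shifts exactly when it is learnable without performativity. The main tool is an analogue of the Kiefer–Wolfowitz design theorem for VC classes, in which a random walk takes the place of the design matrix.

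## 1 Introduction

Supervised learning has a distribution-free theory: a class of finite VC dimension can be learned at the square-root rate from any distribution. In *performative prediction* [Perdomo et al., 2020], the distribution responds to the deployed decision, and the learner must discover that response by deploying. The standard parametric model is the location family $Z=Z_0+A\theta$, with an unknown matrix $A$ and an unknown law of $Z_0$ [Miller et al., 2021].

Yan and Cao [2023] added inequality constraints to this model, motivated by fairness, safety and risk tolerance. They asked whether one can match the performance that is possible without performativity. Their $O(\sqrt T)$ bounds concern smooth, Lipschitz, strongly convex losses and known convex constraints, and their exploratory deployments are not charged.

The motivating quantities, however, are usually *probabilities of events* under the induced distribution: an error rate, an acceptance rate, or the chance of a large loss. The usual analysis estimates $A$ by least squares and then applies Lipschitz continuity. This fails for probabilities. If $Z_0$ is a fair coin, an arbitrarily small error in $A$ changes the probability of some half-line by $1/2$. No fixed accuracy in $A$ suffices, and the accuracy that is needed depends on the unknown distribution at every scale.

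This leads to three questions. *Is there a distribution-free theory of learning in location families? Which deployments reveal the effect of all the others when nothing is known about the noise? How much does performativity cost?* Our answers are as follows.

- **A universal design.** Every set of decisions satisfying a mild compactness condition supports one experimental design that works for all base distributions and all shifts (Lemma 2). With it, $\widetilde O(DV/\alpha^2)$ deployments estimate the probability of every relevant event, under every decision in the set, to accuracy $\alpha$ (Theorem 1).
- **Optimal regret and violation.** Both are $O(\sqrt{DVT}\log^2T)$ (Theorem 2), and regret $\Omega(\sqrt{DVT})$ is unavoidable (Theorem 3). We assume no convexity, continuity, density, moments, bound on $A$, or Slater condition. For linear classifiers with $d$ parameters and data in $\mathbb R^k$, the bound is $\widetilde O(\sqrt{d(d+k)T})$.
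- **A characterization.** For families closed under affine maps, finite VC dimension is equivalent to constrained performative learnability (Corollary 2). Closure under translations alone is not enough (Example 2).

These results are statistical. Our algorithm is not computationally efficient in general.

### 1.1 Related Work

The closest regret bound is due to Jagadeesan et al. [2022]. They obtain $\widetilde O(\sqrt T)$ regret in unconstrained location families without convexity, for losses that are Lipschitz in the data and subgaussian base distributions. The location-family guarantees of Miller et al. [2021] and Lin and Zrnic [2024] also use regularity of the loss, as do the generalization bounds of Rodemann et al. [2026]. Cyffers et al. [2024] study classification under label-dependent shifts.

Kirev et al. [2025] prove that PAC learnability survives certain *known* performative effects, namely linear label drifts and maps with bounded likelihood ratios. Our shift is unknown, and the distributions it induces may be mutually singular. Farina and Perdomo [2026] allow arbitrary distribution maps, but their target is stability rather than optimality.

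Our design lemma extends the theorem of Kiefer and Wolfowitz [1960]. Its counting step is inspired by the lemma of Baldwin and Saxl [1976], where sums of independent witnesses produce a shattered set. Related questions for finite groups arise in Cayley graph sparsification [Khanna et al., 2024]. The estimator is a minimum-distance estimator in the sense of Yatracos [1985], with tests built from a random walk.

The passage from estimation to regret is an auxiliary step. It combines phased elimination [Lattimore and Szepesvári, 2020, Chapter 22] with a level-set search [Lemaréchal et al., 1995]. Sarkar and Sinha [2026] give a different reduction for constrained contextual bandits.

## 2 Problem Setup

Let $\Theta$ be a set of decisions with a known feature map $x:\Theta\to\mathbb R^d$. Deploying $\theta$ produces one fresh sample

$$Z\sim\mathcal D(\theta),\qquad Z\overset{d}{=}Z_0+Ax(\theta),\quad Z_0\sim\mathcal D_0 .$$

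The matrix $A\in\mathbb R^{k\times d}$ and the Borel probability measure $\mathcal D_0$ on $\mathbb R^k$ are unknown and arbitrary. The usual location family has $x(\theta)=\theta$.

The learner knows a loss $\ell(\theta;z)\in[0,1]$ and constraint functions $g_1(\theta;z),\dots,g_m(\theta;z)\in[-1,1]$, all Borel in $z$. Define

$$\mathrm{PR}(\theta)=\mathbb E_{\mathcal D(\theta)}\ell(\theta;Z),\qquad G(\theta)=\max_i\mathbb E_{\mathcal D(\theta)}g_i(\theta;Z).$$

A decision is *feasible* if $G(\theta)\le0$. We assume that a feasible decision exists, although the learner need not know one. Let $\mathrm{PR}^*$ be the infimum of $\mathrm{PR}$ over feasible decisions. If $\theta_1,\dots,\theta_T$ lists all deployments, set

$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(\mathrm{PR}(\theta_t)-\mathrm{PR}^*\big),\qquad \mathrm{Vio}(T)=\sum_{t=1}^T[G(\theta_t)]_+ .$$

Constraints that do not involve $z$, such as those of Yan and Cao, can be absorbed into $\Theta$. They are then never violated.

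**Example 1 (Fair Lending).** An applicant $z=(u,y,a)$ has features $u$, a label $y\in\{\pm1\}$, and a group $a\in\{0,1\}$ of known mean $\pi$. The features respond to the published score $\theta$. The loss is $\mathbf 1\{y\,\theta^\top u\le0\}$. Demographic parity with tolerance $\rho\in[0,1]$ is expressed by

$$g_\pm(\theta;z)=\tfrac12\Big(\pm\big(\mathbf 1\{a>\tfrac12\}-\pi\big)\mathbf 1\{\theta^\top u>0\}-\rho\Big).$$

All three functions are discontinuous, and the feasible set depends on the unknown response.

**The two dimensions.** Let $\mathcal C$ consist of all translates of the superlevel sets $\{z:\ell(\theta;z)>\rho\}$ and $\{z:g_i(\theta;z)>\rho\}$. Below, $C$ ranges over $\mathcal C$ and $B$ over $\mathbb R^{k\times d}$.

- $V$ is the VC dimension of the sets $\{(x,z):z+Bx\in C\}\subseteq\mathbb R^{d+k}$.
- A *slice* is a set $\{x:z+Bx\in C\}\subseteq\mathbb R^d$, for some $z\in\mathbb R^k$. The number $D$ is the dual VC dimension of the slices. This is the largest $n$ for which some $n$ slices have all $2^n$ membership patterns realized by points of $\mathbb R^d$.

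We replace either number by $1$ if it is smaller. Translates of slices are slices. By Sauer's lemma, $n$ slices have at most $(n+1)^D$ membership patterns. The slices have VC dimension at most $V$, so $D<2^{V+1}$ [Assouad, 1983]. In the examples of Section 5, $D$ is far smaller than this.

As is usual in VC theory, we assume that the suprema and selections below are measurable. The symbols $c,c_0,c_1$ denote positive absolute constants, and $c$ may change between occurrences.

## 3 Distribution-Free Elimination Algorithm

### 3.1 Level-Search Framework

The framework needs an estimator that learns about a set of decisions while deploying only inside that set. A *$\kappa$-estimator* takes a nonempty $S\subseteq\Theta$ and a level $l\ge1$. It makes $\kappa4^l$ deployments in $S$, where $\kappa$ is a positive integer, and returns functions $\widehat{\mathrm{PR}}$ and $\widehat G$. A call is *accurate* if both are within $2^{-l}$ of the truth throughout $S$.

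The algorithm keeps a lower bound $b$ on $\mathrm{PR}^*$ and tries targets $\tau$ at doubling distances above it. It also keeps a nearly feasible *anchor* $a$ whose risk is at most about $b$. Deploying the anchor pays for any overshoot of the target.

**Algorithm 1 (Level Search).** Start with $b=0$ and any $a\in\Theta$. Stop after $T$ deployments. In phase $j=1,2,\dots$, run the following trial for $i=0,1,\dots,j$, until one succeeds.

1. Set $\tau=b+2^{i-j}$ and $S=\Theta$.
2. For $l=1,\dots,j$, call the estimator on $(S,l)$, and deploy $a$ once before each of its deployments. After each call, set
$$S\leftarrow\{\theta\in S:\ \widehat{\mathrm{PR}}(\theta)\le\tau+2^{-l},\ \widehat G(\theta)\le2^{-l}\}.$$
If $S$ becomes empty, the trial fails and ends.
3. Otherwise the trial succeeds. Put $v=\inf_S\widehat{\mathrm{PR}}$ and $b=\max\{0,v-2^{-j}\}$. Choose $a\in S$ with $\widehat{\mathrm{PR}}(a)\le v+2^{-j}$.

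### 3.2 Estimator Design for Location Families

Fix a nonempty $S\subseteq\Theta$ and $\alpha,\delta\in(0,1/2]$. Choose $\theta_0\in S$, and write

$$P=\mathcal D(\theta_0),\qquad X=\{x(\theta)-x(\theta_0):\theta\in S\}.$$

To *deploy $x\in X$* means to deploy a decision of $S$ with that centered feature. The observation has the law of $Z+Ax$ with $Z\sim P$. For sufficiently large $c_0$ and $c_1$, set

$$M=\Big\lceil c_0D\log\frac{2D}{\alpha}\Big\rceil,\qquad \epsilon=\frac{\alpha}{256\sqrt M},\qquad n=\Big\lceil\frac{c_1}{\epsilon^2}\Big(V\log\frac1\epsilon+\log\frac1\delta\Big)\Big\rceil. \tag{1}$$

**Designs and Random Walks.** A *design* is a finitely supported distribution $p$ on $X$. We write $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle_p$ for the norm and inner product of $L_2(p)$. A *step* is $\xi=(\sigma-\sigma')x$, where $x\sim p$ and the fair bits $\sigma,\sigma'$ are independent. Let $U_t$ be the sum of $t$ independent steps. The walk $U_t$ is used only in computations and is never deployed.

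For a bounded function $F$ on $\mathbb R^d$, define

$$\operatorname{osc}_p(F)=\sup_{v\in\mathbb R^d}\mathbb E\,|F(v+U_M)-F(v)|.$$

We apply this to the class $\mathcal F$ of all functions

$$F_{\mu,C,B}(u)=\mu\{z:z+Bu\in C\},$$

where $\mu$ is any probability measure on $\mathbb R^k$. Each of these functions is a mixture of slice indicators.

**Test Functions.** Let $\widehat P$ be an empirical version of $P$. For each pair $(C,B)$, put $\widehat F=F_{\widehat P,C,B}$. With the notation $\nabla_+F(x)=F(x)-F(0)$ and $\nabla_-F(x)=F(0)-F(-x)$, define

$$w_\pm=\frac{\nabla_\pm\widehat F}{\max\{\|\nabla_\pm\widehat F\|_p,\epsilon\}},\qquad \phi(z)=\sum_{t=0}^{M-1}\Pr(z+BU_t\in C).$$

The three tests of $(C,B)$ are

$$h_+(x,z)=w_+(x)\mathbf 1_C(z),\qquad h_-(x,z)=w_-(x)\mathbf 1_C(z-Bx),\qquad h_0(x,z)=\frac{\phi(z)-\phi(z-Bx)}{\sqrt M}.$$

The first two detect the variance of $F_{P,C,B}$ along the walk. The third detects its drift.

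**Algorithm 2 (Random-Walk Estimator).**

1. Take the design $p$ of Lemma 2.
2. Deploy $\theta_0$ for $2n$ rounds. Let $\widehat P$ be the empirical law of the first $n$ samples, and call the others $Y_1,\dots,Y_n$.
3. Deploy independent $x_1,\dots,x_n\sim p$, and observe $Z_1,\dots,Z_n$.
4. Choose $\widehat A$ such that every test $h$ of every pair $(C,B)$ satisfies
$$\Big|\frac1n\sum_{i=1}^n\big(h(x_i,Z_i-\widehat Ax_i)-h(x_i,Y_i)\big)\Big|\le2\epsilon. \tag{2}$$
If there is no such matrix, take $\widehat A=0$.
5. Return $\widehat{\mathcal D}(\theta)$, the translate of $\widehat P$ by $\widehat A(x(\theta)-x(\theta_0))$.

## 4 Convergence Analysis

We first analyze the framework, then the design, and then the estimator. Neither of our assumptions involves $\mathcal D_0$ or $A$.

**Assumption 1 (Finite VC Dimension).** $V<\infty$.

**Assumption 2 (Decision Set).** At least one of the following holds.

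- (a) The set $x(\Theta)$ is finite.
- (b) The set $x(\Theta)$ is bounded, and there are $s,q$ such that each $C\in\mathcal C$ is a Boolean combination of sign conditions on $s$ polynomials of degree at most $q$.

The cardinality in (a) and the diameter in (b) do not enter any bound. The numbers $s$ and $q$ enter only through $D$ and $V$.

Some condition of this kind is necessary. Take $\Theta=\mathbb R$, $x(\theta)=\theta$, $\ell=\mathbf 1\{z>0\}$ and $\mathcal D_0=\mathcal N(0,1)$. Then $\mathrm{PR}^*=0$ whenever $A\neq0$, while the expected regret of any fixed algorithm tends to $T/2$ as $A\to0$.

**Lemma 1 (Level-Search Framework).** *If all completed calls to the $\kappa$-estimator are accurate, then Algorithm 1 satisfies*

$$\max\{\mathrm{Reg}(T),\mathrm{Vio}(T)\}\le33\,(2+\log_4T)\sqrt{\kappa T}.$$

Appendix A contains the proof. The next lemma is the central step.

**Lemma 2 (Universal Design).** *Under Assumptions 1 and 2, there is a design $p$ on $X$ such that*

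$$|F(x)-F(0)|\le18\operatorname{osc}_p(F)+\alpha/2\qquad\text{for all }x\in X,\ F\in\mathcal F.$$

*The design depends only on $X$, $\mathcal C$ and $\alpha$.*

**Remark 1.** For a linear function, $\operatorname{osc}_p(F)\le\sqrt M\|F\|_p$. The Kiefer–Wolfowitz theorem gives a design with $|F(x)|\le\sqrt d\,\|F\|_p$ for all linear $F$. Lemma 2 has the same form, with $M=\widetilde O(D)$ in place of $d$, and it applies to discontinuous functions. The point $x$ need not even be reachable by the walk.

Lemma 2 is proved in Appendix B. The following lemma, proved in Appendix C, shows that the residual shift has small oscillation.

**Lemma 3 (Residual Oscillation).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, every $C\in\mathcal C$ satisfies*

$$|\widehat P(C)-P(C)|\le\epsilon\qquad\text{and}\qquad\operatorname{osc}_p\big(F_{P,C,A-\widehat A}\big)\le7\sqrt M\,\epsilon .$$

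**Remark 2.** Adding the errors of $M$ steps would give a factor $M$. Testing variance and drift separately gives $\sqrt M$, which is what makes the final rate optimal.

> **Theorem 1 (Uniform Estimation).** *Under Assumptions 1 and 2, Algorithm 2 makes*
> $$O\!\left(\frac{D\log(2D/\alpha)\,\big(V\log(2D/\alpha)+\log(1/\delta)\big)}{\alpha^2}\right)$$
> *nonadaptive deployments in $S$. For every $\mathcal D_0$ and $A$, with probability at least $1-\delta$,*
> $$\sup_{\theta\in S}\ \sup_{C\in\mathcal C}\ \big|\widehat{\mathcal D}(\theta)(C)-\mathcal D(\theta)(C)\big|\le\alpha .$$

*Proof.* The number of deployments is $3n$. Work on the event of Lemma 3. Fix $C$ and $\theta\in S$, with centered feature $x$. Put $C'=C-\widehat Ax$ and $F=F_{P,C',A-\widehat A}$. Then

$$\mathcal D(\theta)(C)=F(x),\qquad P(C')=F(0),\qquad\widehat{\mathcal D}(\theta)(C)=\widehat P(C').$$

By Lemmas 2 and 3, the error is at most $\epsilon+126\sqrt M\epsilon+\alpha/2\le\alpha$. ∎

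> **Theorem 2 (Regret and Violation).** *Let $T\ge2$ and $\delta\in(0,1/2]$. Under Assumptions 1 and 2, Algorithms 1 and 2 together guarantee, for every $\mathcal D_0$ and $A$, that with probability at least $1-\delta$,*
> $$\max\{\mathrm{Reg}(T),\mathrm{Vio}(T)\}\le c\sqrt{DVT}\,\log T\,\log(T/\delta).$$
> *With $\delta=1/T$, both expectations are at most $c\sqrt{DVT}\log^2T$.*

*Proof.* Both quantities are at most $T$, so we may assume $D\le T$. At level $l$, run Algorithm 2 with accuracy $\alpha=2^{-l-1}$ and failure probability $\delta/T$. Compute $\widehat{\mathrm{PR}}$ and $\widehat G$ from $\widehat{\mathcal D}$. Integrating the bound of Theorem 1 over superlevel sets shows that their errors are at most $2\alpha=2^{-l}$.

Only calls with $4^l\le T$ can be completed. After padding with extra deployments, these calls form a $\kappa$-estimator with $\kappa=\lceil cDV\log^2(T/\delta)\rceil$. There are at most $T$ calls, and each uses fresh samples. A union bound and Lemma 1 finish the proof. ∎

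**Remark 3.** The proofs use addition on the data space only as an action of the group $\mathbb R^k$. They apply to any known measurable action, with Assumption 2(b) imposed on the slices. This covers shifts whose matrix depends on an observed label or group.

## 5 Lower Bounds and Applications

**Theorem 3 (Lower Bounds).** *The following hold without constraints, even when $\mathcal D_0$ is known to be standard Gaussian.*

1. *For integers $8\le d\le r$ and $T\ge dr$, there is a finite problem with $D=O(d)$ and $V=O(r)$ on which every algorithm has $\mathbb E\,\mathrm{Reg}(T)\ge\sqrt{drT}/24$ for some $A$.*
2. *For $\Theta=[-1,1]^d$, $x(\theta)=\theta$, $k=1$, $\ell=\mathbf 1\{z>0\}$ and $T\ge d^2$, every algorithm has $\mathbb E\,\mathrm{Reg}(T)\ge cd\sqrt T$ for some $A$.*

The proof is in Appendix D. Thus Theorem 2 is tight up to logarithms throughout the range $V\gtrsim D$. Without performativity, empirical risk minimization has regret $O(\sqrt{VT})$. The worst-case cost of performativity is therefore a factor $\widetilde\Theta(\sqrt D)$.

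**Corollary 1 (Concrete Classes).** *Let $x(\Theta)$ be bounded. The following bounds on regret and violation hold for every $\mathcal D_0$ and $A$.*

1. *If each superlevel set is a Boolean combination of $O(1)$ half-spaces, as in Example 1, the bound is $\widetilde O(\sqrt{d(d+k)T})$.*
2. *Suppose that $\Theta\subseteq\mathbb R^d$, and that each of the conditions $\ell(\theta;z)>\rho$ and $g_i(\theta;z)>\rho$ is a Boolean combination of sign conditions on $s$ polynomials of degree at most $q$ in $(\theta,z,\rho)$. Then the bound is $\widetilde O(d\sqrt{kT})$, with logarithmic dependence on $s,q,m$.*

The second case includes truncated squared loss and portfolios with truncated returns under value-at-risk constraints.

Call a sequence $(\mathcal C_k)_{k\ge1}$ of classes of Borel subsets of $\mathbb R^k$ *affinely closed* if each $\mathcal C_k$ contains $\emptyset$ and $\mathbb R^k$, and preimages of members under affine maps are again members. Examples are polytopes with at most a given number of facets, polynomial threshold sets of bounded degree, and the decision regions of neural networks with fixed hidden layers and a fully connected first layer.

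**Corollary 2 (Characterization of Learnability).** *Let $(\mathcal C_k)$ be affinely closed. Consider all problems with finite $\Theta$ and superlevel sets in $\mathcal C_k$. The following are equivalent.*

1. *Every $\mathcal C_k$ has finite VC dimension.*
2. *For each $d$ and $k$, expected regret and violation $O(\sqrt T\log^2T)$ are attainable uniformly over these problems.*
3. *For each $k$, expected regret $o(T)$ is attainable uniformly over the unconstrained problems with $A=0$.*

Both corollaries are proved in Appendix E. Since the data are only translated, one might expect closure under translations to suffice. The next example shows that it does not.

**Example 2 (Translations Are Not Enough).** Let $\ell=\mathbf 1\{z\in\mathbb Z\}$. The translates of $\mathbb Z$ have VC dimension one. Let $x(\theta)=\theta$ and $\Theta=\{1/p_1,\dots,1/p_{2T}\}$ for distinct primes $p_i$. Take $A=\prod_{i\ne J}p_i$ with $J$ uniform, and take $\mathcal D_0$ uniform on $\{1,\dots,N\}$.

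The decision $1/p_J$ has risk $0$. Every other decision has risk $1$ and induces a law within total variation $A/N$ of $\mathcal D_0$. As $N\to\infty$, any algorithm misses $1/p_J$ with probability at least $1/2-o(1)$. The minimax regret is therefore at least $T/2$.

## 6 Conclusions

Location families admit a distribution-free theory. For bounded losses and constraints, two combinatorial dimensions give the worst-case regret up to logarithmic factors, and the same bound holds for violation. The results do not cover Lipschitz losses of infinite VC dimension, where the earlier analyses remain relevant. It is open whether the logarithmic factors can be removed, and whether the design and the estimator can be computed efficiently given an empirical risk minimization oracle.

## Appendix A. Proof of Lemma 1

**One trial.** After level $l$, every $\theta\in S$ satisfies

$$\mathrm{PR}(\theta)\le\tau+2\cdot2^{-l},\qquad G(\theta)\le2\cdot2^{-l}. \tag{a1}$$

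This also holds initially, with $l=0$. A feasible decision with risk at most $\tau$ is never removed. Hence a failed trial implies $\mathrm{PR}^*\ge\tau$. Trial $i=j$ has $\tau\ge1$ and cannot fail.

**The invariant.** At the start of phase $j$,

$$b\le\mathrm{PR}^*,\qquad \mathrm{PR}(a)\le b+6\cdot2^{-j},\qquad G(a)\le4\cdot2^{-j}. \tag{a2}$$

This is immediate for $j=1$. Consider the successful trial of phase $j$. A feasible $\theta$ either has $\mathrm{PR}(\theta)>\tau\ge v-2^{-j}$, or remains in $S$ and has $\mathrm{PR}(\theta)\ge v-2^{-j}$. So the new $b$ is at most $\mathrm{PR}^*$. The new anchor has $\mathrm{PR}(a)\le v+2\cdot2^{-j}\le b+3\cdot2^{-j}$ and $G(a)\le2\cdot2^{-j}$. This proves (a2) for $j+1$.

**The cost of a pair.** In trial $i\ge1$, the previous failure gives $\mathrm{PR}^*\ge b+2^{i-1-j}$, so $b+\tau\le2\mathrm{PR}^*$. In trial $0$, we have $b+\tau\le2\mathrm{PR}^*+2^{-j}$.

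Pair each anchor deployment with the estimator deployment that follows it. By (a1) at level $l-1$ and (a2), a pair at level $l\le j$ has regret at most

$$(b+6\cdot2^{-j})+(\tau+4\cdot2^{-l})-2\mathrm{PR}^*\le11\cdot2^{-l}.$$

Its violation is at most $8\cdot2^{-l}$. A final unpaired anchor obeys the same bounds.

**Summation.** A completed phase $j$ takes at least $4^j$ rounds. Thus at most $J=1+\log_4T$ phases begin, and they contain at most $(J+1)^2$ trials. Put $\kappa'=\kappa(J+1)^2$, and let $n_l$ be the number of pairs begun at level $l$. Then $n_l\le\kappa'4^l$ and $\sum_ln_l\le T$. With $y=\sqrt{T/\kappa'}$,

$$\sum_l2^{-l}n_l\le\sum_{2^l\le y}\kappa'2^l+\frac Ty\le3\sqrt{\kappa'T}.$$

Multiplying by $11$ proves the lemma. ∎

## Appendix B. Proof of Lemma 2

Put $\gamma=\alpha/34$. We use two supporting lemmas.

**Lemma B1 (Finite Sets).** *Let $X'\subseteq X$ be finite and nonempty, and let $p_0$ be any design. There is a distribution $p'$ on $X'$ such that $p=(p_0+p')/2$ satisfies*

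$$|F(x)-F(0)|\le16\big(\operatorname{osc}_p(F)+\gamma\big)\qquad\text{for all }x\in X',\ F\in\mathcal F.$$

**Lemma B2 (Finite Approximation).** *Under Assumption 2(b), there are a design $p_0$ and a finite $X'\subseteq X$ with the following property. Each $x\in X$ has an $x'\in X'$ such that, for every design of the form $p=(p_0+p')/2$ and every $F\in\mathcal F$,*

$$\mathbb E\,|F(x+U_M)-F(x'+U_M)|\le\gamma .$$

*Proof of Lemma 2.* Under Assumption 2(a), apply Lemma B1 with $X'=X$. Under Assumption 2(b), apply it with $p_0$ and $X'$ from Lemma B2. The triangle inequality gives $|F(x)-F(x')|\le2\operatorname{osc}_p(F)+\gamma$. Hence $|F(x)-F(0)|\le18\operatorname{osc}_p(F)+17\gamma$. ∎

### B.1 Proof of Lemma B1

If the bound fails at a suitable fixed point, we can decode many steps of the walk from the membership of its endpoint in a few slices. This will contradict Sauer's lemma.

**Step 1: a fixed point.** For a distribution $p'$ on $X'$, with $p=(p_0+p')/2$, define

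$$\Gamma(p',x)=\sup_{F\in\mathcal F}\frac{|F(x)-F(0)|}{\operatorname{osc}_p(F)+\gamma}.$$

Changing $p$ by $\eta$ in total variation changes every $\operatorname{osc}_p(F)$ by at most $M\eta$. So $\Gamma(\cdot,x)$ is continuous.

Map $p'$ to the set of distributions supported on the maximizers of $\Gamma(p',\cdot)$ over $X'$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $p'$.

Suppose that $\max_x\Gamma(p',x)>16$. Then *every* $x\in\operatorname{supp}p'$ has a witness $F_x\in\mathcal F$ with

$$|F_x(x)-F_x(0)|>16\big(\operatorname{osc}_p(F_x)+\gamma\big). \tag{b1}$$

**Step 2: a decoder.** Let $K=M+1$, and consider a walk with $K$ steps,

$$W=\sum_{j=1}^K(\sigma_j-\sigma_j')x_j .$$

Call $(x_j,\sigma_j')_{j\le K}$ the *side information*. For each $j$,

$$W+\sigma'_jx_j=\sigma_jx_j+U^{(j)},$$

where $U^{(j)}$ has the law of $U_M$ and is independent of $(x_j,\sigma_j,\sigma'_j)$.

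Fix the side information and an index $j$ with $x_j\in\operatorname{supp}p'$. The point $W+\sigma_j'x_j$ takes at most $2^K$ values. Sample $N=\lceil K/\gamma^2\rceil$ slices from the mixture that defines $F_{x_j}$. By Hoeffding's inequality, the average of their indicators is within $\gamma$ of $F_{x_j}$ at all of these values, except with probability $2^{K+1}e^{-2K}<1$. Fix one such average $\widetilde F_j$, depending only on the side information.

Let $\widehat\sigma_j$ be the bit $e$ for which $F_{x_j}(ex_j)$ is closest to $\widetilde F_j(W+\sigma_j'x_j)$, with ties resolved as $0$. If $x_j\notin\operatorname{supp}p'$, put $\widehat\sigma_j=0$.

**Step 3: its error rate.** Suppose $x_j\in\operatorname{supp}p'$. By (b1), the event $\widehat\sigma_j\ne\sigma_j$ implies

$$\big|F_{x_j}(\sigma_jx_j+U^{(j)})-F_{x_j}(\sigma_jx_j)\big|>8\operatorname{osc}_p(F_{x_j}).$$

Given $x_j$ and $\sigma_j$, this has probability at most $1/8$ by Markov's inequality. For other $x_j$, the error probability is $1/2$. Since $p(\operatorname{supp}p')\ge1/2$, we obtain $\Pr(\widehat\sigma_j\ne\sigma_j)\le5/16$.

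Fix side information for which the conditional expected Hamming distance between $\widehat\sigma$ and $\sigma$ is at most $5K/16$. The vector $\sigma$ is still uniform on $\{0,1\}^K$. By Markov's inequality, the distance is at most $3K/8$ for at least one sixth of all $\sigma$.

**Step 4: counting.** The vector $\widehat\sigma$ is now determined by the membership of $W$ in at most $KN$ fixed slices. It therefore takes at most $(KN+1)^D$ values. By Hoeffding's inequality, a Hamming ball of radius $3K/8$ contains at most a fraction $e^{-K/32}$ of the cube. Hence

$$\frac16\le(KN+1)^De^{-K/32}\le\Big(\frac{3K^2}{\gamma^2}\Big)^De^{-K/32}.$$

This is false when $c_0$ in (1) is a large enough absolute constant. So $\max_x\Gamma(p',x)\le16$. ∎

### B.2 Proof of Lemma B2

We construct $p_0$ so that the walk is unlikely to end near the boundary of any given slice.

If every slice is empty or all of $\mathbb R^d$, then every $F\in\mathcal F$ is constant and there is nothing to prove. Otherwise choose $C,z,v$ with $z\notin C$ and $z+v\in C$. The $d$ slices $\{u:z+u_jv\in C\}$ realize all membership patterns on $\{0,1\}^d$. Thus $D\ge d$.

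**Step 1: a Zariski-dense sum.** Write $X=X_1\cup\dots\cup X_J$, with each $X_j$ nonempty and irreducible in the Zariski topology. Irreducibility means that a product of polynomials vanishes on $X_j$ only if one factor does. Choose $y_j\in X_j$, and let $L$ be the linear span of $\bigcup_j(X_j-y_j)$. If $L=\{0\}$, then $X$ is finite and we take $X'=X$. Assume $L\neq\{0\}$.

Start with $H_0=\{0\}$. If $H_i+(X_j-y_j)\not\subseteq H_i$ for some $j$, let $H_{i+1}$ be the Zariski closure of this sum. Sums and closures of irreducible sets are irreducible. The $H_i$ therefore form a strictly increasing chain of closed irreducible sets, and the process stops at some $l\le d$.

The set $H_l\subseteq L$ contains all nonnegative integer combinations of a basis of $L$, so $H_l=L$. We conclude that there are $E_1,\dots,E_l$ among the $X_j$, with repetitions allowed, whose sum is Zariski dense in a coset $y+L$.

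**Step 2: generic finite samples.** Let $r_i\le R=\binom{d+q}{d}$ be the dimension of the space of polynomial functions of degree at most $q$ on $E_i$. Take an integer $N\ge2sdR/\gamma$. Choose a sequence of $N$ points in $E_i$ such that the evaluation functionals at any $r_i$ or fewer of them are linearly independent.

This can be done one point at a time. For each set of at most $r_i-1$ earlier points, choose a nonzero function in the space that vanishes on it. By irreducibility, the product of these finitely many functions is nonzero at some point of $E_i$. Take that point next.

Let $\omega_i$ be uniform on the sequence for $E_i$, independently over $i$, and put $\omega=\sum_i\omega_i$. A polynomial of degree at most $q$ that is not identically zero on $E_i$ vanishes at $\omega_i$ with probability at most $R/N$.

Let $f$ have degree at most $q$ and not vanish identically on $y+L$. Then $f(u_1+\dots+u_l)$ is not identically zero on $E_1\times\dots\times E_l$. Substitute $\omega_1,\dots,\omega_l$ in turn. Each substitution makes the remaining function identically zero with probability at most $R/N$. Hence

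$$\Pr(f(\omega)=0)\le lR/N\le\gamma/(2s). \tag{b2}$$

**Step 3: a uniform margin.** There is $\eta>0$ such that every such $f$ satisfies

$$\Pr\big(f\text{ has a zero in }y+L\text{ within distance }\eta\text{ of }\omega\big)\le\gamma/(2s).$$

Otherwise, take counterexamples with $\eta\to0$, normalized to the unit sphere of the finite-dimensional space of such polynomial functions on $y+L$. The support of $\omega$ is finite. Along a subsequence, the offending subset of this support is constant and the polynomials converge. Their limit is nonzero and vanishes on that subset, which contradicts (b2).

Each slice is described by $s$ polynomials of degree at most $q$. A polynomial has constant sign on a ball of $y+L$ if it has no zero there, or if it vanishes on all of $y+L$. Take a union bound over the $s$ polynomials, and then average over slices. This gives

$$\mathbb E\,|F(v+\omega+u)-F(v+\omega)|\le\gamma/2 \tag{b3}$$

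for all $F\in\mathcal F$, all $v\in\mathbb R^d$, and all $u\in L$ with $\|u\|\le\eta$.

**Step 4: the design.** Let $p_0$ be the average of the laws of $\omega_1,\dots,\omega_l$. Let $X'$ be a union of finite $\eta$-nets of the bounded sets $X_j$, each chosen inside its set. Every $x\in X$ then has an $x'\in X'$ with $x-x'\in L$ and $\|x-x'\|\le\eta$.

Under $p=(p_0+p')/2$, give a step the label $i$ if it is drawn from the $i$th component of $p_0$ and has $\sigma-\sigma'=1$. Each label has probability $1/(8l)$. Since $D\ge d$, all labels occur among the $M$ steps except with probability $de^{-M/(8d)}\le\gamma/2$.

Condition on a labeling in which all labels occur, and on every step except the first one with each label. Then $U_M$ is a constant plus a copy of $\omega$. Inequality (b3) completes the proof. ∎

## Appendix C. Proof of Lemma 3

We use two standard facts.

**Fact C1** [Haussler, 1995]. The indicators of a class of VC dimension at most $V$ have $L_2(Q)$ covering number at most $(c/\eta)^{cV}$ at radius $\eta\in(0,1]$, for every probability measure $Q$.

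**Fact C2** [Chernozhukov et al., 2014, Corollary 5.1, combined with Bousquet, 2002]. Suppose that the functions in a class satisfy $|f|\le b$ and $\mathbb Ef^2\le\varsigma^2\le b^2$. Suppose that the class has $L_2(Q)$ covering number at most $(a/\eta)^v$ at radius $\eta b$, for all $Q$ and $\eta\in(0,1]$, where $a\ge e$ and $v\ge1$. Put $\Lambda=v\log(ab/\varsigma)+\log(1/\delta)$. Then, with probability at least $1-\delta$, all empirical means over $n$ i.i.d. samples are within $c(\varsigma\sqrt{\Lambda/n}+b\Lambda/n)$ of their expectations.

Let $\mathcal H$ consist of the functions

$$(x,z)\mapsto h(x,z+eBx),$$

where $e\in\{0,1\}$ and $h$ is a test of a pair $(C,B)$ with the *same* matrix $B$.

**Lemma C1 (Size of the Test Class).** *For any $\widehat P$, every $f\in\mathcal H$ satisfies $|f|\le1/\epsilon$ and $\mathbb E_{p\otimes P}f^2\le8$. For every $Q$, the class $\mathcal H$ has $L_2(Q)$ covering number at most $(c/(\eta\epsilon))^{cV}$ at radius $\eta/\epsilon$, for $\eta\in(0,1]$.*

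*Proof of Lemma 3.* The class $\mathcal C$ has VC dimension at most $V$. Given $\widehat P$, each of the samples $(x_i,Y_i)_i$ and $(x_i,Z_i-Ax_i)_i$ is i.i.d. from $p\otimes P$. By the two facts, Lemma C1 and (1), the following hold together with probability at least $1-\delta$.

- For all $C\in\mathcal C$, we have $|\widehat P(C)-P(C)|\le\epsilon$.
- On both samples, the empirical mean of every $f\in\mathcal H$ is within $\epsilon$ of its expectation.

On this event the true matrix $A$ satisfies (2), so the chosen $\widehat A$ does too. Put $B=A-\widehat A$. Then $Z_i-\widehat Ax_i=(Z_i-Ax_i)+Bx_i$. For every $C$, each test of $(C,B)$ therefore satisfies

$$\big|\mathbb E_{x\sim p,\,Z\sim P}\,[h(x,Z+Bx)-h(x,Z)]\big|\le4\epsilon. \tag{c1}$$

Write $F=F_{P,C,B}$. Replacing $C$ by $C-Bv$ replaces $F$ by $F(v+\cdot)$. So each bound that we derive at the origin holds at every $v\in\mathbb R^d$.

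**Variance.** For $h_\pm$, inequality (c1) reads $|\langle w_\pm,\nabla_\pm F\rangle_p|\le4\epsilon$. Since $\mathcal C$ is closed under translation, $|\nabla_\pm\widehat F-\nabla_\pm F|\le2\epsilon$ everywhere. Either $\|\nabla_\pm\widehat F\|_p<\epsilon$, or

$$\|\nabla_\pm\widehat F\|_p=\langle w_\pm,\nabla_\pm\widehat F\rangle_p\le6\epsilon.$$

In both cases $\|\nabla_\pm F\|_p\le8\epsilon$. A step equals $x$, $-x$ or $0$ with probabilities $1/4$, $1/4$ and $1/2$. Hence $\mathbb E(F(v+\xi)-F(v))^2\le32\epsilon^2$ for every $v$. The Efron–Stein inequality gives

$$\operatorname{Var}F(v+U_M)\le\sum_{i=1}^M\mathbb E\big(F(v+U_M)-F(v+U_M-\xi_i)\big)^2\le32M\epsilon^2 .$$

**Drift.** For $h_0$, the expectation in (c1) equals

$$\frac{\mathbb E[\phi(Z+Bx)-2\phi(Z)+\phi(Z-Bx)]}{\sqrt M}=\frac{4\,\mathbb E[\phi(Z+B\xi)-\phi(Z)]}{\sqrt M}=\frac{4\,(\mathbb EF(U_M)-F(0))}{\sqrt M}.$$

The last equality holds because the sum defining $\phi$ telescopes. So $|\mathbb EF(v+U_M)-F(v)|\le\sqrt M\epsilon$ for every $v$.

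Together, the two bounds give $\operatorname{osc}_p(F)\le(1+\sqrt{32})\sqrt M\epsilon\le7\sqrt M\epsilon$. ∎

### C.1 Proof of Lemma C1

**Bounds and second moments.** We have $|w_\pm|\le1/\epsilon$ and $\|w_\pm\|_p\le1$, which settles $h_\pm$. Also $|h_0|\le\sqrt M\le1/\epsilon$.

For the second moment of $h_0$, fix $z$ and put $f_t(u)=\Pr(z+Bu+BU_t\in C)$. The indicator of $\{z+BU_{t+1}\in C\}$ has variance at most $1/4$. Its conditional expectation given the $i$th step is $f_t(\xi_i)$. After centering, these $t+1$ conditional expectations are projections onto orthogonal subspaces. Bessel's inequality gives

$$\operatorname{Var}f_t(\xi)\le\frac1{4(t+1)}.$$

For an independent step $\xi'$ and either sign,

$$\operatorname{Var}f_t(\xi)=\tfrac12\mathbb E\big(f_t(\xi)-f_t(\xi')\big)^2\ge\tfrac18\,\mathbb E_{x\sim p}\big(f_t(\pm x)-f_t(0)\big)^2 .$$

By the triangle inequality in $L_2(p)$,

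$$\|\phi(z\pm Bx)-\phi(z)\|_p\le\sum_{t=0}^{M-1}\sqrt{\frac2{t+1}}\le\sqrt{8M}.$$

Thus $\mathbb E_{x\sim p}\,h_0(x,z+eBx)^2\le8$ for every $z$ and both values of $e$.

**Covering numbers.** Write $\psi(u,z)=\mathbf 1_C(z+Bu)$, and use primes for a second pair $(C',B')$. Fix $Q$, $e$ and the type of test. We claim that there is a probability measure $\overline Q$, independent of the two pairs, such that the corresponding members of $\mathcal H$ satisfy

$$\|f-f'\|_{L_2(Q)}\le5\epsilon^{-2}\|\psi-\psi'\|_{L_2(\overline Q)}. \tag{c2}$$

For $h_\pm$, we have $f(x,z)=w_\pm(x)\psi(jx,z)$ for a fixed $j\in\{-1,0,1\}$. Hence

$$|f-f'|(x,z)\le\frac{|\psi-\psi'|(jx,z)}{\epsilon}+\frac{|\nabla_\pm\widehat F-\nabla_\pm\widehat F'|(x)}{\epsilon}+\frac{\|\nabla_\pm\widehat F-\nabla_\pm\widehat F'\|_p}{\epsilon^2}.$$

Each $\nabla_\pm\widehat F$ is a difference of two $\widehat P$-averages of $\psi$. By Jensen's inequality, $\|f-f'\|_{L_2(Q)}$ is at most $\epsilon^{-2}$ times a sum of five $L_2$ norms of $\psi-\psi'$. The five measures depend only on $Q$, $p$ and $\widehat P$. Taking their average as $\overline Q$ gives (c2).

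For $h_0$, let $t$ be uniform on $\{0,\dots,M-1\}$. Then

$$f(x,z)=\sqrt M\ \mathbb E\big[\psi(U_t+ex,z)-\psi(U_t+(e-1)x,z)\big].$$

The same argument gives (c2) with the smaller factor $2\sqrt M$.

The functions $\psi$ are the indicators of a class of VC dimension at most $V$. Apply Fact C1 at radius $\eta\epsilon/5$, and take the union over the six choices of $e$ and test type. ∎

## Appendix D. Proof of Theorem 3

**Part 1.** Let $k=\lceil4e^r\rceil$ and $\Theta=[d]\times[k]$. The decision $(j,i)$ has feature $\mathbf e_j$ and loss $\mathbf 1\{z_i>0\}$. The nontrivial slices are half-spaces of $\mathbb R^d$, so $D=O(d)$. The class defining $V$ is a union of $k$ classes of VC dimension $O(d)$, so $V=O(d+\log k)=O(r)$.

Put $n=\lfloor4T/d\rfloor\le T/2$ and $\Delta=\sqrt{dr/(4T)}\le1/2$. Let $N_j$ count the deployments with feature $\mathbf e_j$. Under $A=0$, some $j$ has $\mathbb EN_j\le T/d$, and hence $\Pr(N_j\le n)\ge3/4$.

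Now take $A=-\Delta\,\mathbf e_i\mathbf e_j^\top$ with $i$ uniform on $[k]$. Compare the resulting mixture law of the first $n$ samples at feature $\mathbf e_j$ with their law under $A=0$. The $\chi^2$ divergence is

$$\frac{e^{n\Delta^2}-1}{k}\le\frac14,$$

so the total variation distance is at most $1/4$. The event $\{N_j\le n\}$ is determined by these samples, the samples at other features, and the algorithm's randomness. It therefore has probability at least $1/2$ under the mixture.

Let $\Phi$ be the standard normal distribution function. Each deployment at another feature has regret $1/2-\Phi(-\Delta)\ge\Delta/3$. The average regret is at least

$$\frac12\cdot\frac T2\cdot\frac\Delta3=\frac{\sqrt{drT}}{24}.$$

**Part 2.** The observations are those of a linear bandit with standard Gaussian noise. Theorem 24.1 of Lattimore and Szepesvári [2020] states that, on $[-1,1]^d$, every algorithm has expected linear-bandit regret at least $e^{-2}d\sqrt T/8$ for some parameter in $\{\pm T^{-1/2}\}^d$. For such $A$, we have $\mathrm{PR}(\theta)=\Phi(A\theta)$ and $|A\theta|\le1$. Since $\Phi'\ge0.24$ on $[-1,1]$, the claim follows. ∎

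## Appendix E. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Assumption 2(b) holds in both cases. We use the standard consequence of Warren's theorem [1968] that $N\ge r$ polynomials of degree at most $q$ in $r$ variables have at most $(cqN/r)^r$ sign patterns.

Any $n$ slices are described by $ns$ polynomials in $d$ variables. This gives $D=O(d\log(2sq))$, and in particular $D=O(d)$ in case 1.

In case 1, the sets defining $V$ are Boolean combinations of $O(1)$ half-spaces of $\mathbb R^{d+k}$. So $V=O(d+k)$.

In case 2, these sets are indexed by one of $m+1$ formulas and by $O(dk)$ real parameters: $\theta$, $\rho$, the translation and $B$. The defining polynomials have degree at most $q$ in these parameters. So $V=O(dk\log(2sq)+\log(m+1))$. Theorem 2 gives both bounds. ∎

*Proof of Corollary 2.* Assume statement 1. By affine closure, the sets defining $V$ belong to $\mathcal C_{d+k}$. Thus $V$, and with it $D<2^{V+1}$, is bounded uniformly over the problems with given $d$ and $k$. Theorem 2 gives statement 2, which implies statement 3.

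Suppose that some $\mathcal C_k$ has infinite VC dimension. Take $4T$ shattered points and group them into $2T$ pairs. For each $\theta\in\{0,1\}^{2T}$, let the loss be the indicator of a set that contains exactly the point $\theta_j$ of the $j$th pair, for every $j$. Choose one point of each pair independently at random, and let $\mathcal D_0$ be uniform on the chosen points. With $A=0$, we have $\mathrm{PR}^*=0$.

In every round, at least half of the pairs are still unobserved, so the expected risk is at least $1/4$. The expected regret is at least $T/4$, and statement 3 fails. ∎
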